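\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\spnewtheorem{algorithm}{Algorithm}{\bf}{\rm}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}

\title{Approximating the best junction tree by a greedy algorithm with nearly optimal ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating the best junction tree}
\institute{}
\maketitle

\begin{abstract}
Sz\'antai and Kov\'acs \cite{SzaKov11} gave a greedy algorithm for fitting a junction tree with clusters of size $k$ to a distribution of $d$ discrete variables. The fit is measured by the Kullback-Leibler divergence, whose minimization is NP-hard for $k\ge 3$. We determine how closely this minimum can be approached in polynomial time when the output may have larger clusters.

We give a greedy algorithm which returns clusters of size $O(k\log d)$ and a divergence at most $O(k^3d\log^2d)$ times the minimum, plus an arbitrarily small additive error. It makes no assumption on the distribution. For fixed $k$ and a fixed alphabet it needs polynomial time and a sample of polynomial size.

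We then prove that the factor $d$ cannot be avoided. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm with clusters of size $w$ attains the ratio $d^{1-\delta}/w^2$, for any $\delta>0$. This holds already for $k=3$ and binary variables. Thus the optimal ratio is $d^{1\pm o(1)}$ for all widths from logarithmic to $d^{o(1)}$.
\keywords{Greedy algorithm \and Junction tree \and Kullback-Leibler divergence \and Markov network \and Hardness of approximation}
\subclass{90C59 \and 68W25 \and 68Q17 \and 62B10 \and 62H22}
\end{abstract}

\section{Introduction}
\label{sec:1}

The contingency table of many random variables is too large to store or to estimate. One therefore replaces it by small tables joined along a junction tree. The true distribution seldom has exactly this form, so one looks for the junction tree which loses the least information.

For clusters of size two the optimum is found by the algorithm of Chow and Liu \cite{ChowLiu68}. For clusters of size $k\ge3$ the problem is NP-hard \cite{KarSre01,Sre03}. Greedy methods were proposed by Malvestuto \cite{Mal91} and by Sz\'antai and Kov\'acs \cite{SzaKov11}, who also studied conditions under which their method is optimal. We ask what can be guaranteed without any such condition.

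In this question it is natural to let the algorithm use clusters larger than $k$. Tables of $O(\log d)$ variables still have polynomial size, and inference with them remains efficient. One could hope that this freedom is enough to match the best junction tree of width $k$, or to come within a constant factor of its divergence. We prove that the best possible factor is essentially $d$, and that a greedy algorithm attains it.

Section \ref{sec:2} collects the facts on junction trees and entropy which we use.

In Section \ref{sec:3} we state the problem, review the known guarantees and describe the splitting algorithm. Its main feature is that it may condition on variables which it does not put into the current cluster.

In Section \ref{sec:4} we prove the upper bound (Theorem \ref{th:upper}), and in Section \ref{sec:5} the lower bound (Theorem \ref{th:lower}).

The final section summarizes the results and says what remains open.

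\section{Preliminaries}
\label{sec:2}

Let $V=\{1,\ldots,d\}$ and let $P$ be the distribution of $\mathbf X=(X_1,\ldots,X_d)$, where each variable takes at most $q$ values. Logarithms have base 2. For $A\subseteq V$ we write $H(A)$ for the entropy of $\mathbf X_A$. For arbitrary, possibly overlapping, sets we put $H(A|W)=H(A\cup W)-H(W)$ and
\[
I(A;B|W)=H(A|W)+H(B|W)-H(A\cup B|W).
\]
The chain rule for mutual information \cite{CoTo91} gives
\begin{equation}
\label{eq:mono}
I(A';B'|W')\le I(A;B|W)
\end{equation}
whenever $A'\subseteq A$, $B'\subseteq B$ and $W\subseteq W'\subseteq A\cup B\cup W$.

A \textit{junction tree} $T$ on $V$ is a tree whose nodes carry subsets of $V$, called \textit{clusters}, such that the nodes containing any given $v\in V$ form a nonempty subtree. The \textit{separator} of an edge is the intersection of its two clusters. Nested clusters and empty separators are permitted. The \textit{width} of $T$ is the size of its largest cluster. The \textit{graph of} $T$ joins two vertices when they share a cluster. If $T$ has width $w$, this graph has treewidth $w-1$.

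Let $\mathcal C$ and $\mathcal S$ be the lists of clusters and separators, with multiplicities. The junction tree distribution of $T$ is
\[
P_T(\mathbf X)=\frac{\prod_{K\in\mathcal C}P(\mathbf X_K)}{\prod_{S\in\mathcal S}P(\mathbf X_S)},
\]
with $0/0=0$. Its Kullback-Leibler divergence from $P$ is
\[
D(T)=KL(P,P_T)=H_T-H(V),\qquad H_T=\sum_{K\in\mathcal C}H(K)-\sum_{S\in\mathcal S}H(S).
\]
We use the following standard fact \cite{Lau96,Sre03}: if a distribution $Q$ is a product of nonnegative functions of the clusters of $T$, then
\begin{equation}
\label{eq:proj}
D(T)\le KL(P,Q).
\end{equation}
In particular, for two junction trees on the same set,
\begin{equation}
\label{eq:nested}
H_{T'}\le H_T\quad\mbox{if every cluster of $T$ lies in a cluster of $T'$.}
\end{equation}

Choose a root of $T$, list the clusters with parents before children, and number the vertices in order of first appearance. Let $\pi(v)$ consist of the vertices numbered before $v$ in the first cluster containing $v$. Telescoping inside each cluster shows that every set function $\Phi$ with $\Phi(\emptyset)=0$ satisfies
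\begin{equation}
\label{eq:tele}
\sum_{K\in\mathcal C}\Phi(K)-\sum_{S\in\mathcal S}\Phi(S)=\sum_{v\in V}\bigl[\Phi(\pi(v)\cup\{v\})-\Phi(\pi(v))\bigr].
\end{equation}
For example, $H_T=\sum_vH(v|\pi(v))$.

\begin{definition}[cf. \cite{CheGue07}]
\label{def:alpha}
Deleting an edge of $T$ leaves two subtrees. Let $V_1,V_2$ be the unions of their clusters, so that $S=V_1\cap V_2$ is the separator of the edge. We denote by $\alpha(T)$ the largest value of $I(V_1;V_2|S)$ over the edges of $T$. If there is no edge, $\alpha(T)=0$.
\end{definition}

The junction tree with the two clusters $V_1,V_2$ has divergence $I(V_1;V_2|S)$. Hence (\ref{eq:nested}) gives
\begin{equation}
\label{eq:alpha}
\alpha(T)\le D(T).
\end{equation}

\section{A greedy splitting algorithm for finding an approximating junction tree}
\label{sec:3}

Let $\OPT_k$ be the minimum of $D(T)$ over the junction trees of width at most $k$, where $k\le d$. It is attained by a $k$-th order $t$-cherry junction tree \cite{Mal91,SzaKov11}.

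\begin{definition}
\label{def:approx}
Let $\rho=\rho(d)\ge1$ and $w=w(d)$. A \textit{$(\rho,w)$-approximation of order $k$} is an algorithm which, for every $P$ and $\varepsilon>0$, returns a junction tree $J$ of width at most $w$ with
\[
D(J)\le\rho\cdot\OPT_k+\varepsilon .
\]
It is \textit{polynomial} if for fixed $k$ and $q$ its running time is polynomial in $d$, in $1/\varepsilon$ and in the length of the input.
\end{definition}

We recall the closest earlier results. Karger and Srebro \cite{KarSre01} approximate the largest \textit{weight} $\sum_vH(v)-H_T$ within a factor depending on $k$. The weight and the divergence have a constant sum, so this gives no ratio for the divergence. The hardness theorems of \cite{KarSre01,Sre03} concern outputs of width $k$.

Narasimhan and Bilmes \cite{NarBil04} use submodular minimization and dynamic programming to learn distributions of bounded treewidth. Korhonen, Fomin and Parviainen \cite{KorFomPar24} find a junction tree from independence tests which reflect the separations of a graph exactly. Chechetka and Guestrin \cite{CheGue07} allow $\alpha(T)>0$ and keep the width $k$. Their bound on the divergence is of order $d^2\alpha(T)$, and it requires sufficiently strong dependence inside the clusters of $T$.

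Our algorithm uses two known ideas. Grouping the variables by means of small strongly dependent sets is taken from \cite{CheGue07}. Recursion on balanced separators, at a logarithmic cost in width, is a classical method for graphs \cite{BGHK95}.

The input consists of estimates $\widehat H(A)$ of the entropies. We write $\widehat I$ for the conditional mutual information computed from them.

\begin{definition}
\label{def:block}
Let $W\subseteq V$ and $\tau\ge0$.
\begin{itemize}
\item The \textit{strength} of a set $K\subseteq V\setminus W$ with $2\le|K|\le2k$ is
\[
s_W(K)=\min_{\emptyset\ne K'\subsetneq K}\widehat I(K';K\setminus K'|W).
\]
\item The \textit{$(W,\tau)$-blocks} are the connected components of the hypergraph on $V\setminus W$ whose hyperedges are the sets of strength greater than $\tau$.
\item For nonempty $C\subseteq V$, the \textit{threshold} $\tau(W,C)$ is the least $\tau\ge0$ for which every $(W,\tau)$-block contains at most $|C|/2$ elements of $C$. It is $\infty$ if there is no such $\tau$.
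\end{itemize}
\end{definition}

The threshold is found as in Kruskal's algorithm, by inserting the hyperedges in decreasing order of strength until a component becomes too large.

\begin{algorithm}
\label{alg:split}
The splitting algorithm.

\textit{Input}: the number $k$ and access to the estimates $\widehat H$.

\textit{Output}: a junction tree $J$, obtained by calling $\mathrm{Split}(V,\emptyset,\emptyset)$.

\smallskip
\textit{Procedure} $\mathrm{Split}(C,U,W)$:

\textit{Step} 1. Among all $S\subseteq V$ with $|S|\le k$, choose one which minimizes $\tau(W\cup S,C)$. Let $\tau$ be the minimum.

\textit{Step} 2. Put $W':=W\cup S$ and $U':=U\cup(S\cap C)$. Create a node with cluster $U'$ and join it to the node of the calling procedure, if there is one.

\textit{Step} 3. For each $(W',\tau)$-block $A$ which meets $C$, call $\mathrm{Split}(A\cap C,U',W')$.
\end{algorithm}

Here $C$ holds the variables still to be placed in the current branch, $U$ those already placed, and $W$ those on which we condition. Always $U\subseteq W$ and $C\cap W=\emptyset$, and the sets $A\cap C$ in Step 3 partition $C\setminus S$.

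The algorithms of \cite{Mal91,SzaKov11} attach one variable at a time. Algorithm \ref{alg:split} chooses separators instead, but it too never revises a choice. The new point is that $S$ need not lie in $C$. We call the variables of $S\setminus C$ \textit{borrowed}. They guide all later splits of the branch, although they may be placed in other branches of $J$. Borrowing lets the same bound on $\tau$ hold at every depth. We shall see that the errors caused by leaving the borrowed variables out of the clusters only add up along a branch.

\section{Theorems related to the splitting algorithm}
\label{sec:4}

Put $L=\lfloor\log d\rfloor+1$. We suppose that
\begin{equation}
\label{eq:xi}
|\widehat H(A)-H(A)|\le\xi\qquad\mbox{whenever }|A|\le k(L+2).
\end{equation}
Throughout this section $T$ is an arbitrary junction tree of width at most $k$, unknown to the algorithm. We write $\alpha=\alpha(T)$ and $\gamma=\alpha+8\xi$.

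\begin{lemma}
\label{lem:threshold}
In every call $\tau\le\alpha+4\xi$. The recursion has at most $L$ levels, and $J$ is a junction tree of width at most $kL$.
\end{lemma}

\begin{proof}
Consider a call at depth $t\le L-1$, the first call having depth 0. Then $|W|\le kt$, so each value of $\widehat I$ used in the call has error at most $4\xi$.

For adjacent nodes $i,j$ of $T$, let $B_{ij}$ be the set of vertices which occur on the side of $j$ but not in the cluster $K_i$. For fixed $i$ these sets partition $V\setminus K_i$. Moreover $B_{ij}\cap B_{ji}=\emptyset$.

There is a node $i$ with $|B_{ij}\cap C|\le|C|/2$ for all its neighbours $j$. Otherwise each node could point to a neighbour violating this inequality. Two nodes would then point to each other, giving two disjoint sets which both contain more than half of $C$.

Try $S=K_i$. Suppose that a set $K\subseteq V\setminus(W\cup S)$ with $|K|\le2k$ meets some $B_{ij}$ without lying in it. By (\ref{eq:mono}), applied to the edge $ij$,
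\[
I(K\cap B_{ij};K\setminus B_{ij}\,|\,W\cup S)\le\alpha .
\]
So $K$ has strength at most $\alpha+4\xi$. Therefore every $(W\cup S,\alpha+4\xi)$-block lies in a single $B_{ij}$, and the minimum in Step 1 is at most $\alpha+4\xi$.

By induction, a call at depth $t$ has $1\le|C|\le d/2^t$. Hence depth $L$ is never reached, and $|U'|\le kL$. Each vertex belongs to $S\cap C$ in exactly one call, and it occurs precisely in the clusters of that call and its descendants. Thus $J$ is a junction tree. \qed
\end{proof}

The blocks were defined by sets of at most $2k$ variables. The next lemma passes to larger sets. It is a local form of the bound of \cite{CheGue07}: the error depends on the size of the set considered, and not on $d$.

\begin{lemma}
\label{lem:local}
Let $A$ be a $(W',\tau)$-block in some call. For every $N\subseteq V$,
\[
I(N\cap A;N\setminus A\,|\,W')\le4k|N|\gamma .
\]
\end{lemma}

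\begin{proof}
Denote the left hand side by $e(N)$. It is nonnegative and increases with $N$. We first show that
\begin{equation}
\label{eq:small}
e(K)\le(2k-1)\gamma\qquad\mbox{if }|K|\le2k.
\end{equation}
We may suppose that $K$ is nonempty and disjoint from $W'$. Starting from $K$, divide any piece of strength at most $\tau$ along its minimizing bipartition, as long as possible. By Lemma \ref{lem:threshold}, the two parts of each division have conditional mutual information at most $\tau+4\xi\le\gamma$. There are at most $2k-1$ divisions, so the final pieces $R_l$ satisfy
\[
\sum_lH(R_l|W')-H(K|W')\le(2k-1)\gamma .
\]
Each $R_l$ is a singleton or a hyperedge, and so lies in $A$ or is disjoint from $A$. Subadditivity of entropy now gives (\ref{eq:small}).

Now let $N$ be any nonempty set. Root $T$, mark one node containing each element of $N$, and close the set of marked nodes under lowest common ancestors. This gives $r\le2|N|-1$ nodes, which we number $1,\ldots,r$ with ancestors first. Let $K_i$ be the cluster of node $i$, and let $K_i'$ be the cluster of its nearest marked proper ancestor, with $K_1'=\emptyset$. Put $N_i=K_1\cup\ldots\cup K_i$ and $N_0=\emptyset$.

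For $i\ge2$ consider the first edge on the path from that ancestor to $i$. If a marked node $j$ lies below this edge, then so does the lowest common ancestor of $i$ and $j$. Being marked, this ancestor must be $i$, and so $j\ge i$. Hence the edge separates node $i$ from the nodes $1,\ldots,i-1$. Its separator lies in $K_i'$, so (\ref{eq:mono}) gives $I(K_i;N_{i-1}|K_i'\cup W')\le\alpha$. Consequently
\[
H(N_r|W')=\sum_{i=1}^rH(K_i|N_{i-1}\cup W')\ge\sum_{i=1}^rH(K_i|K_i'\cup W')-r\alpha .
\]
On the other hand, since conditioning reduces entropy,
\begin{align*}
&H(N_r\cap A|W')+H(N_r\setminus A|W')\\
&\quad\le\sum_{i=1}^r\bigl[H(K_i\cap A\,|\,(K_i'\cap A)\cup W')+H(K_i\setminus A\,|\,(K_i'\setminus A)\cup W')\bigr]\\
&\quad=\sum_{i=1}^r\bigl[H(K_i|K_i'\cup W')+e(K_i\cup K_i')-e(K_i')\bigr].
\end{align*}
Subtracting and using (\ref{eq:small}), we get
\[
e(N)\le e(N_r)\le r\alpha+r(2k-1)\gamma\le4k|N|\gamma .
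\]
This proves the lemma. \qed
\end{proof}

We can now remove the borrowed variables from the condition.

\begin{lemma}
\label{lem:borrow}
Consider any call $\mathrm{Split}(C,U,W)$. If $Z\subseteq C$, $Y\subseteq V\setminus C$ and $|Z|+|Y|\le k$, then
\[
I(Z;Y|U)\le4k^2L^2\gamma .
\]
\end{lemma}

\begin{proof}
Let $V=C_0\supseteq C_1\supseteq\ldots\supseteq C_t=C$ be the first arguments of the calls leading to this one, so $t\le L-1$. Let $S_j$ be the set chosen for $C_{j-1}$, and put $W_j=S_1\cup\ldots\cup S_j$. Then $C_j=A_j\cap C_{j-1}$ for a block $A_j$ formed under the condition $W_j$. Also $W=W_t$ and $U=\bigcup_j(S_j\cap C_{j-1})$.

Put $N=Z\cup Y\cup W$ and $F=(Y\cup W)\setminus U$. We have $|N|\le k+kt\le kL$. The set $F$ is disjoint from $C$, so it is partitioned by the sets
\[
F_j=F\cap(C_{j-1}\setminus C_j),\qquad j=1,\ldots,t.
\]
Thus a borrowed variable is classified by the level at which it left the branch, and not by the level at which it was borrowed. With $G_j=U\cup F_1\cup\ldots\cup F_{j-1}$, the chain rule gives
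\begin{equation}
\label{eq:chain}
I(Z;Y|U)\le I(Z;F|U)=\sum_{j=1}^tI(Z;F_j|G_j).
\end{equation}

We claim that $W_j\subseteq G_j$. Let $v\in S_i\setminus U$ with $i\le j$. Then $v\notin C_{i-1}$, and so $v\notin C_{j-1}$. Hence $v\in F\setminus C_{j-1}=F_1\cup\ldots\cup F_{j-1}$, as claimed.

We also have $G_j\subseteq N$, $Z\subseteq N\cap A_j$ and $F_j\subseteq N\setminus A_j$. By (\ref{eq:mono}) and Lemma \ref{lem:local},
\[
I(Z;F_j|G_j)\le I(N\cap A_j;N\setminus A_j\,|\,W_j)\le4k^2L\gamma .
\]
The sum in (\ref{eq:chain}) has fewer than $L$ terms. \qed
\end{proof}

\begin{theorem}
\label{th:upper}
Let $P$ be arbitrary and suppose (\ref{eq:xi}). Algorithm \ref{alg:split} performs $(2d)^{O(k)}$ operations and returns a junction tree $J$ of width at most $kL$ such that
\[
D(J)\le D(T)+4k^3dL^2\bigl(\alpha(T)+8\xi\bigr)
\]
for every junction tree $T$ of width at most $k$. In particular,
\[
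D(J)\le(1+4k^3dL^2)\,\OPT_k+32k^3dL^2\xi .
\]
\end{theorem}

\begin{proof}
There are at most $dL$ calls. Each examines at most $(d+1)^k$ sets $S$, and for each of these the bipartitions of at most $(d+1)^{2k}$ sets $K$. This gives the number of operations.

Let the sets $\pi(v)$ belong to $T$. For disjoint $C,U\subseteq V$ define
\[
\Psi(C,U)=\sum_{v\in C}H\bigl(v\,|\,(\pi(v)\cap C)\cup U\bigr).
\]
Then $\Psi(V,\emptyset)=H_T$. Replacing each cluster $K$ of $T$ by $(K\cap C)\cup U$ gives a junction tree $T'$ on $C\cup U$. By (\ref{eq:tele}) with $\Phi(A)=H(A\cap C|U)$, we have $H_{T'}=H(U)+\Psi(C,U)$.

Consider a call. Passing from $(C,U)$ to $(C\setminus S,U')$ adds $S\cap C$ to every cluster of $T'$. So (\ref{eq:nested}) yields
\begin{equation}
\label{eq:step1}
H(U'|U)+\Psi(C\setminus S,U')\le\Psi(C,U).
\end{equation}
Step 3 divides $C\setminus S$ into parts $C'$. For $v\in C'$ put
\[
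Z_v=(\pi(v)\cup\{v\})\cap C',\qquad Y_v=(\pi(v)\cap C)\setminus(S\cup C').
\]
The division increases the term of $v$ in $\Psi$ by
\[
\ell_v=I\bigl(v;Y_v\,|\,(\pi(v)\cap C')\cup U'\bigr)\le I(Z_v;Y_v|U')\le4k^2L^2\gamma .
\]
The last inequality is Lemma \ref{lem:borrow} for the call on $C'$. Together with (\ref{eq:step1}) this gives
\[
H(U'|U)+\sum_{C'}\Psi(C',U')\le\Psi(C,U)+\sum_{v\in C\setminus S}\ell_v .
\]

We add these inequalities over all calls. The terms $H(U'|U)$ sum to $H_J$, and all values of $\Psi$ cancel except $\Psi(V,\emptyset)=H_T$. A term $\ell_v$ vanishes if $Y_v$ is empty. An element of $\pi(v)$ belongs to $Y_v$ in at most one call, because afterwards it is no longer in the part of $v$. So at most $(k-1)d$ terms are nonzero, and
\[
D(J)-D(T)=H_J-H_T\le4k^3dL^2\gamma .
\]
The last assertion follows from (\ref{eq:alpha}) for an optimal $T$. \qed
\end{proof}

\begin{corollary}
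\label{cor:sample}
Algorithm \ref{alg:split} is a polynomial $(1+4k^3dL^2,\,kL)$-approximation of order $k$. This remains true, with probability $1-\eta$, if its only input is an independent sample from $P$ of size polynomial in $d$, $1/\varepsilon$ and $\log(1/\eta)$.
\end{corollary}

\begin{proof}
Take $\xi=\varepsilon/(32k^3dL^2)$. A table of at most $k(L+2)$ variables has at most $R=(8d)^{k\log q}$ cells, and there are at most $(d+1)^{k(L+2)}$ such tables. By Hoeffding's inequality and the union bound,
\[
O\bigl(\zeta^{-2}(kL\log(2dq)+\log(1/\eta))\bigr)
\]
observations estimate all their cells within $\zeta$, with probability $1-\eta$. The function $x\log x$ is H\"older continuous with exponent $1/2$ on $[0,1]$. So (\ref{eq:xi}) holds for the empirical entropies when $\zeta$ is a small constant times $(\xi/R)^2$. Only the polynomially many entropies requested by the algorithm have to be computed. \qed
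\end{proof}

\begin{remark}
The first bound of Theorem \ref{th:upper} can be much better than the second. If the error of an optimal $T$ is spread along the tree, so that $\alpha(T)=O(D(T)/d)$, then the ratio is $O(k^3\log^2d)$.
\end{remark}

\section{Theorems related to arbitrary polynomial time algorithms}
\label{sec:5}

We now show that no polynomial algorithm is essentially better. We construct distributions in which many variables depend weakly on one bit. This bit can be read from any of three pairs of variables, and choosing the pairs amounts to satisfying a formula. Parity constructions were used earlier for hardness of structure learning in \cite{Das99,Sre03}.

We need two known facts.

\begin{itemize}
\item There is a constant $c\ge1$ such that, for every $w$, a simple graph with treewidth at least $2w$ and at most $cw$ edges can be constructed in time polynomial in $w$. Indeed, there are explicit bounded degree expanders of every square order \cite{GabGal81}, and the treewidth of an expander is linear in its order \cite{GroMar09}.
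\item The exponential time hypothesis (ETH) implies that 3-SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ \cite{IPZ01}.
\end{itemize}

Let $\varphi$ be a formula with $n$ clauses of three literals each. Let $w\ge3$, and let $\Gamma$ be a graph as above, with $m\le cw$ edges and no isolated vertex. We orient its edges arbitrarily. Let $d\ge18mn$ and put
\[
M=\Bigl\lfloor\frac d{18mn}\Bigr\rfloor,\qquad\beta=\frac1{\lceil\sqrt{32w}\,\rceil}.
\]

\begin{definition}
\label{def:hard}
The distribution $P_\varphi$ of $d$ binary variables is built as follows.
\begin{itemize}
\item \textit{Base variables.} Each vertex of $\Gamma$ is a variable, called a \textit{hub}. Each edge $(s,t)$ of $\Gamma$ has its own copy of $\varphi$. The copy contains one variable for each variable of $\varphi$, and two variables $a_o,b_o$ for each occurrence $o$ of a literal. Let $x(o)$ be the variable of $o$ in this copy. Let $u(o)=s$ if $o$ is positive and $u(o)=t$ if $o$ is negative.
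\item \textit{Their distribution.} The base variables are uniformly distributed subject to one condition for each clause $\kappa$ of each copy: the three sums $a_o\oplus b_o$, $o\in\kappa$, are equal. Their common value is denoted by $f_\kappa$.
\item \textit{Signals.} The signals are the bits $f_\kappa$, $a_o\oplus x(o)$ and $b_o\oplus u(o)$. They are functions of the base variables and are not themselves coordinates of $\mathbf X$.
\item \textit{Witnesses.} Each signal has $M$ witnesses. A witness is a variable equal to its signal, flipped with probability $1/2-\beta$ independently of everything else.
\end{itemize}
So far there are at most $11mn+7mnM\le d$ variables. The remaining ones are independent uniform bits, which we count among the base variables.
\end{definition}

The distribution $P_\varphi$ is a Bayesian network in which each variable has at most three parents. Each variable is a function of at most three bits from a family of independent uniform bits, and possibly of its own noise. Hence one can sample from $P_\varphi$, and compute any marginal of order $O(\log d)$ exactly, in polynomial time. The lower bound therefore holds for each of these forms of input.

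\begin{lemma}
\label{lem:yes}
If $\varphi$ is satisfiable, then $P_\varphi$ has $\OPT_3\le2mn$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment and select one true occurrence in each clause of each copy. Let the graph $G$ have the edges $a_ox(o)$ and $b_ou(o)$ for all $o$, and the edge $a_ob_o$ for every selected $o$. Each signal is the sum of the two ends of one of these edges. Join its witnesses to both ends.

We eliminate vertices of degree at most two from $G$, each time joining their neighbours. First we remove the witnesses, and then all $a_o$ and $b_o$. Only the edges $x(o)u(o)$ with $o$ selected remain. All selected occurrences of a variable have the same sign, so what remains is a forest of stars. Thus $G$ has treewidth at most two, and some junction tree $T$ of width at most 3 contains each clique of $G$ in a cluster.

Let $Q$ make all base variables independent and uniform, and generate each witness from the sum of its two neighbours with the same noise as in $P_\varphi$. Then $Q$ is a product of functions of the clusters of $T$. Each of the $mn$ clause copies imposes two independent linear equations, so $P_\varphi/Q=2^{2mn}$ on the support of $P_\varphi$. By (\ref{eq:proj}), $D(T)\le2mn$. \qed
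\end{proof}

Now let $J$ be any junction tree of width at most $w$. An occurrence $o$ is \textit{joined} if $a_o$ and $b_o$ share a cluster. We call a signal \textit{served} in the following cases:
\begin{itemize}
\item $f_\kappa$ is served if some $o\in\kappa$ is joined;
\item $a_o\oplus x(o)$ is served if $x(o)$ shares a cluster with $a_o$ or with $b_o$;
\item $b_o\oplus u(o)$ is served if $u(o)$ shares a cluster with $a_o$ or with $b_o$.
\end{itemize}

\begin{lemma}
\label{lem:loss}
If at least $r$ signals are not served, then
\[
D(J)\ge r\Bigl(\frac M{50w}-1\Bigr).
\]
\end{lemma}

\begin{proof}
Let $f$ be a signal which is not served, and let $K$ be a cluster. We first show that $f$ is uniform and independent of the base variables in $K$. It is enough to flip base variables outside $K$ in a way which changes $f$ and preserves the clause conditions.
\begin{itemize}
\item For $f=f_\kappa$, flip for each $o\in\kappa$ one of $a_o,b_o$ which is outside $K$.
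\item For $f=a_o\oplus x(o)$, flip $x(o)$ if it is outside $K$. Otherwise $a_o$ and $b_o$ are both outside $K$, and we flip both.
\item For $f=b_o\oplus u(o)$, do the same with $u(o)$ in place of $x(o)$.
\end{itemize}

Let $h$ be the binary entropy function. It satisfies $2z^2\le1-h(1/2+z)\le4z^2$. The information $\iota=1-h(1/2-\beta)$ which a witness carries about its signal therefore satisfies
\[
\frac1{25w}\le\iota\le\frac1{8w}.
\]

Number the variables and define $\pi$ as in Section \ref{sec:2}, now for $J$. Let $y$ be a witness of $f$. Write $\pi(y)=Z_0\cup Z_1$, where $Z_0$ consists of base variables and $Z_1$ of witnesses. Given all base variables, $Z_1$ has entropy $|Z_1|(1-\iota)$. Since $f$ is independent of $Z_0$,
\[
I(f;\pi(y))=I(f;Z_1|Z_0)\le|Z_1|\,\iota\le1/8 .
\]
Let $p$ be the conditional probability of $f=1$ given $\pi(y)$. Then $2\,\mathrm E(p-1/2)^2\le1/8$, and so $\mathrm E|p-1/2|\le1/4$.

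The mutual information between the input and the output of the channel $f\mapsto y$ is a concave function of the input probability. It is zero at 0 and 1, and it equals $\iota$ at $1/2$. Hence
\begin{equation}
\label{eq:witness}
I(y;f|\pi(y))\ge\iota\,\mathrm E\bigl(1-2|p-1/2|\bigr)\ge\frac1{50w}.
\end{equation}

Let $V_{<v}$ be the set of variables numbered before $v$. We have
\[
D(J)=\sum_v\bigl[H(v|\pi(v))-H(v|V_{<v})\bigr],
\]
and all terms are nonnegative. Given $f$, the witness $y$ is independent of all other variables. Its term is therefore $I(y;f|\pi(y))-I(y;f|V_{<y})$. By the chain rule, $\sum_vI(v;f|V_{<v})\le H(f)=1$. With (\ref{eq:witness}), the witnesses of $f$ together contribute at least $M/(50w)-1$. Different signals have disjoint sets of witnesses, and the lemma follows. \qed
\end{proof}

For each copy of $\varphi$ we read a truth assignment from $J$: a variable is true if and only if it has a joined positive occurrence in that copy.

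\begin{lemma}
\label{lem:no}
If none of these $m$ assignments satisfies $\varphi$, then $D(J)\ge M/50-w$.
\end{lemma}

\begin{proof}
Let $\Gamma'$ be the subgraph of $\Gamma$ formed by the edges in whose copies all signals are served. Take an edge $(s,t)$ of $\Gamma'$. Its assignment falsifies some clause, and this clause has a joined occurrence $o$. A joined positive occurrence is true. So $o$ is negative, and its variable $x$ also has a joined positive occurrence $o'$.

In the graph of $J$ the pair $\{a_{o'},b_{o'}\}$ is an edge, and both $s$ and $x$ have a neighbour in it. Likewise $\{a_o,b_o\}$ is an edge, and both $x$ and $t$ have a neighbour in it. So there is a path from $s$ to $t$ whose inner vertices belong to this copy.

Hence the graph of $J$ contains a subdivision of $\Gamma'$, and $\Gamma'$ has treewidth at most $w-1$. Deleting an edge lowers the treewidth by at most one, so more than $w$ edges of $\Gamma$ are missing from $\Gamma'$. Each of their copies has a signal which is not served. Apply Lemma \ref{lem:loss} with $r=w$. \qed
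\end{proof}

\begin{theorem}
\label{th:lower}
Fix $k\ge3$ and $\delta>0$. Let $w(d)\ge3$ be computable in time polynomial in $d$. Suppose that there is a polynomial $(\rho,w)$-approximation of order $k$ for binary variables, even if only for $\varepsilon=1$.
\begin{itemize}
\item[(i)] If $\rho w^2\le d^{1-\delta}$ for all large $d$, then $\mathrm P=\mathrm{NP}$.
\item[(ii)] If $\rho w^2\le d/(\log d)^{2+\delta}$ for all large $d$, then ETH is false.
\end{itemize}
For a randomized algorithm with success probability $2/3$, the conclusions are $\mathrm{RP}=\mathrm{NP}$ and the failure of randomized ETH.
\end{theorem}

\begin{proof}
Given $\varphi$ with $n$ clauses, choose $d$ so that
\begin{equation}
\label{eq:d}
d>7200\,c^2\rho\,w^2n^2 .
\end{equation}
In case (i) we can take $d=O(n^{2/\delta})$. In case (ii) we can take $\log d=O(n^{2/(2+\delta)})=o(n)$. Construct $P_\varphi$, run the algorithm with $\varepsilon=1$, and test the $m$ assignments read from its output $J$. Accept if one of them satisfies $\varphi$. An unsatisfiable formula is never accepted.

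Suppose that $\varphi$ is satisfiable. Since $\OPT_k\le\OPT_3$, Lemma \ref{lem:yes} gives $D(J)\le2\rho mn+1$. By (\ref{eq:d}) and $m\le cw$,
\[
\frac M{50}\ge\frac d{1800\,mn}>4c\rho wn\ge2\rho mn+2w .
\]
Thus $D(J)<M/50-w$, and by Lemma \ref{lem:no} the formula is accepted.

The running time is polynomial in $d$. This is polynomial in $n$ in case (i) and $2^{o(n)}$ in case (ii). \qed
\end{proof}

\begin{remark}
The theorem also holds for strictly positive distributions. Flip every variable of $P_\varphi$ independently with probability $d^{-5}$. Each entropy changes by at most $d\,h(d^{-5})$, so each divergence $D(J)$ changes by at most $(2d+1)d\,h(d^{-5})=o(1/d)$. As $\rho\le d$, the bound on $D(J)$ in the proof increases by $o(1)$, and there is room for this.
\end{remark}

\begin{remark}
For $k\ge4$ the same ratio is forced when $\OPT_k$ is below any fixed negative power of $d$. Add a binary variable $z$ which equals 1 with probability $\theta$. Let the other variables follow $P_\varphi$ if $z=1$, and be independent and uniform if $z=0$. Denote divergences for the new distribution by $D'$.

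A junction tree $J$ with $z$ added to all clusters has divergence exactly $\theta D(J)$. So the new $\OPT_4$ is at most $2\theta mn$ when $\varphi$ is satisfiable. By (\ref{eq:nested}), every junction tree $J'$ has $D'(J')\ge\theta D(J)$, where $J$ is $J'$ with $z$ deleted. The proof of Theorem \ref{th:lower} now applies with $\varepsilon=\theta$, for any inverse polynomial $\theta$.
\end{remark}

Combining Corollary \ref{cor:sample} with Theorem \ref{th:lower}, we obtain the following.

\begin{corollary}
\label{cor:main}
Fix $k\ge3$ and $q\ge2$, and let $w(d)$ be computable in time polynomial in $d$, with $kL\le w(d)\le d^{o(1)}$. At width $w$ the ratio $O(d\log^2d)$ is attainable in polynomial time. The ratio $d^{1-\delta}$ is not attainable for any $\delta>0$, unless $\mathrm P=\mathrm{NP}$. If $w$ is polylogarithmic and ETH holds, then the best attainable ratio is $d$ up to polylogarithmic factors.
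\end{corollary}

\section{Conclusions}
\label{sec:6}

For $k=2$ the smallest Kullback-Leibler divergence is reached exactly by a greedy algorithm. We have shown that for every fixed $k\ge3$ the best polynomial time guarantee is a factor of about $d$, even with clusters much larger than can be stored. The splitting algorithm reaches this guarantee from a sample, with tables of polynomial size. It needs neither positivity nor any assumption on the underlying Markov network.

The lower bound applies to every efficient method whose output is a junction tree, whether it is greedy, a local search or the rounding of a relaxation. Unless $\mathrm P=\mathrm{NP}$, a constant ratio is impossible even with clusters of $d^{1/2-\delta}$ variables.

Two questions remain. Our bounds do not match when the width is a fixed power of $d$, and we do not know whether $d/w^2$ is the right ratio there. Also, the splitting algorithm reads marginals of order $O(k\log d)$. We do not know whether its guarantee can be obtained from the $k$-th order marginals alone, which are the input used in \cite{SzaKov11}.

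\end{document}
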